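# Shallow modReLU networks beat the continuous approximation rate, and cardioid networks do not

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow complex-valued neural networks with $m$ neurons and the modReLU or the complex cardioid as activation function approximate $C^k$-functions on a cube in $\mathbb C^n$ with a uniform error of order $m^{-k/(2n)}$. Geuchen and Voigtlaender proved this, showed that no continuous weight selection does better, and asked what happens without continuity. We show that, with unrestricted weights, the two activation functions behave differently. For the modReLU the worst-case error is $O(m^{-k/(2n)}(\ln m)^{-\gamma})$ for every $\gamma<\frac34\min\{k/(2n),2\}$. For the cardioid it has the exact order $m^{-k/(2n)}$, and shallow real-valued ReLU networks obey the same lower bound. Thus, for every $n$ and $k$, shallow modReLU networks are asymptotically more accurate than both. The gain is at most a factor of order $(\ln m)^{k/(2n)}$, and the exact power of the logarithm remains open. The upper bound rests on a central limit theorem with fewer summands than dimensions, which allows two random networks to cancel each other's sampling noise.

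## 1 Introduction

Complex-valued neural networks (CVNNs) are used for data that carry a phase, as in magnetic resonance imaging [21], and in recurrent architectures with unitary weights [1]. These two applications introduced the complex cardioid and the modReLU activation functions, respectively. A basic theoretical question is whether such networks approximate better than real-valued ones, and whether the choice of activation function matters.

Geuchen and Voigtlaender [9] answered this for weights that depend continuously on the target function. Every activation function that is smooth and non-polyharmonic on some open set approximates the unit ball of $C^k$ at the rate $m^{-k/(2n)}$, and no continuous method with $O(m)$ parameters does better. In that setting the modReLU, the cardioid and smooth non-polynomial real activation functions are indistinguishable. The optimal rate for a given activation function under *unrestricted* weight selection is left open in [9, Section 6]. Improvements were obtained in [8, 9] only for an artificial activation function whose translates are dense in a space of continuous functions.

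The present paper shows that an improvement already occurs for the modReLU. Its worst-case error is smaller than $m^{-k/(2n)}$ by a power of $\ln m$, in the uniform norm and for all $n$ and $k$. No such improvement is possible for the cardioid or for the real ReLU. Table 1 summarizes the bounds.

| | Activation function | Weight selection | Approximation error |
|---|---|---|---|
| [9] | modReLU, cardioid | continuous | $\Theta(m^{-k/(2n)})$ |
| Theorem 3.2 | modReLU | unrestricted | $O(m^{-k/(2n)}(\ln m)^{-\gamma})$ |
| Theorem 4.1 | cardioid, real ReLU | unrestricted | $\Omega(m^{-k/(2n)})$ |
| Theorem 4.2 | modReLU | unrestricted | $\Omega((m\ln m)^{-k/(2n)})$ |

*Table 1: Worst-case errors of shallow networks with $m$ neurons. Here $\gamma$ is any number below $\frac34\min\{k/(2n),2\}$.*

The reason for the difference is geometric. For $n=1$, a cardioid neuron is singular at a point, a ReLU neuron along a line, and a modReLU neuron along a circle. At resolution $1/R$ there are about $R^2$ distinguishable points or lines, which is also the number of degrees of freedom of the target. There are, however, about $R^3$ circles. The choice of a circle can therefore carry about $\ln R$ bits of additional information. The main difficulty is to use this information for *every* target, and not only for a random one.

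### 1.1 Related Work

**Real-valued neural networks.** Mhaskar [17] proved the rate $m^{-k/d}$ in real dimension $d$ for smooth non-polynomial activation functions; see [7] for recent results with prescribed first layers. The rate is optimal for continuous methods [6]. Discontinuous selection improves it for specially constructed activation functions [15] and for deep ReLU networks [19, 23]. For shallow networks with the sigmoid or a piecewise polynomial activation function, Maiorov and Meir [14] proved the lower bound $(m\ln m)^{-k/d}$. The logarithmic gap for the ReLU is discussed as an open problem in [16].

**Complex-valued neural networks.** Deep modReLU networks are studied in [4]. For $n\ge2$, the best rate of shallow CVNNs over all activation functions is $m^{-k/(2n-2)}$ [8]. Together with [9], this places the errors for the modReLU and the cardioid between $m^{-k/(2n-2)}$ and $m^{-k/(2n)}$, without distinguishing the two.

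**Techniques.** Our upper bound starts from Maurey's sampling argument [18] and a reproducing formula of ridgelet type [3]. Logarithmic gains with geometrically graded coefficients are known for random Gaussian dictionaries [20]. We combine Lindeberg's method with a $\chi^2$-estimate, as Zhai [24] does, and we use leverage-score sampling as in [2]. An auxiliary Gaussian vector also appears in the vector balancing method of [12]. Intersection estimates for thin annuli are standard in the circular Kakeya problem [22]. In the lower bounds, projecting onto polynomials on a ball follows [13], and counting separated points on a complex variety by its volume follows [10].

## 2 Preliminaries

**Shallow networks.** We identify $\mathbb C^n$ with $\mathbb R^d$, where $d:=2n$, and put $\Omega_n:=[-1,1]^n+i[-1,1]^n$. For $\phi:\mathbb C\to\mathbb C$, let $\mathcal N^\phi_m$ be the set of functions
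$$z\mapsto\sum_{j=1}^m\sigma_j\,\phi(w_j^Tz+\eta_j),\qquad w_j\in\mathbb C^n,\quad \sigma_j,\eta_j\in\mathbb C .$$
Similarly, $\mathcal N^{\mathrm{ReLU}}_m$ consists of the complex linear combinations of $m$ functions $x\mapsto(w\cdot x+\eta)_+$ with $w\in\mathbb R^d$ and $\eta\in\mathbb R$. No bounds are imposed on any weights.

**Activation functions.** For a fixed $b<0$, let
$$\operatorname{modReLU}(z):=(|z|+b)_+\frac z{|z|},\qquad \operatorname{card}(z):=\frac z2\Big(1+\frac{\operatorname{Re}z}{|z|}\Big)=\frac z2+\frac{z^2}{4|z|}+\frac{z\bar z}{4|z|},$$
both with value $0$ at $z=0$. For $\lambda\ne0$ we have
$$\operatorname{modReLU}(\lambda v)=\lambda\,(|v|-r)_+\frac v{|v|},\qquad r=|b/\lambda| . \tag{2.1}$$
Hence every radius $r>0$ is available, and the value of $b$ is irrelevant.

**Approximation.** The $C^k$-norm is the largest uniform norm of a real partial derivative of order at most $k$. For $n,k\in\mathbb N$ we study
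$$E^\phi_{n,k}(m):=\sup_{\|f\|_{C^k(\Omega_n;\mathbb C)}\le1}\ \inf_{F\in\mathcal N^\phi_m}\|f-F\|_{L^\infty(\Omega_n)} .$$
By [9, Theorem 3.2], for all $n,k,m\in\mathbb N$,
$$E^\phi_{n,k}(m)\le C(n,k)\,m^{-k/(2n)}\qquad\text{for }\phi\in\{\operatorname{modReLU},\operatorname{card}\}. \tag{2.2}$$

**Samples.** Let $\mu$ be a Borel probability measure on a compact metric space $\Theta$, and let $c:\Theta\to\mathbb C$ satisfy $\|c\|_{L^2(\mu)}\le1$. A *$Q$-sample of $c$ of size $M$* is a family of $M$ independent random pairs $(a_i,\theta_i)\in\mathbb C\times\Theta$ such that, for all bounded measurable $F$,
$$\mathbb E\sum_ia_iF(\theta_i)=\int cF\,d\mu,\qquad \mathbb E\sum_i|a_iF(\theta_i)|^2\le\frac1Q\int|F|^2d\mu,\qquad |a_i|\le\frac1Q . \tag{2.3}$$
For $Q\in\mathbb N$ there is always a $Q$-sample of size $2Q$. Indeed, draw the $\theta_i$ from a probability density $w\ge(1+|c|^2)/2$ with respect to $\mu$, and put $a_i=c(\theta_i)/(2Qw(\theta_i))$. We call this a *plain* sample.

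## 3 Main results

In this section we state the upper bounds and sketch their proofs. Complete proofs are given in Appendices A and B.

A plain sample of size $M$ approximates an integral of unit vectors with an error of order $M^{-1/2}$. Our first result shows that, for a sufficiently redundant family in dimension $N$, the error can be pushed far below $N^{-1/2}$ with $o(N)$ terms.

**Theorem 3.1.** *Let $\eta\in(0,1]$ and $B\ge1$. Then there exist $C$ and $N_0$, depending only on $\eta$ and $B$, with the following property. Let $\mathcal H$ be a separable complex Hilbert space, and let $\Pi$ be an orthogonal projection whose range has real dimension $N\ge N_0$. Let $\theta\mapsto\psi_\theta\in\mathcal H$ be measurable with $\|\psi_\theta\|\le1$ and*
$$\int|\langle g,\psi_\theta\rangle|^2d\mu(\theta)\le\frac{\ln N}N\|g\|^2\quad(g\in\mathcal H),\qquad \iint|\langle\psi_\theta,\psi_{\theta'}\rangle|^3d\mu(\theta)\,d\mu(\theta')\le N^{-1-\eta}. \tag{3.1}$$
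*Then every $c$ with $\|c\|_{L^2(\mu)}\le1$ has two $(N/\ln N)$-samples on a common probability space, each of size at most $CN\ln\ln N/\ln N$, whose sums $S=\sum_i a_i\psi_{\theta_i}$ and $S'=\sum_i a_i'\psi_{\theta_i'}$ satisfy*
$$\mathbb E\,\Big\|\Pi\Big(\frac{S+S'}2-\int c(\theta)\psi_\theta\,d\mu(\theta)\Big)\Big\|\le N^{-1/2}(\ln N)^{-B}.$$

*Sketch of proof.* We add a tiny Gaussian vector to the sampling noise $\Pi(S-\mathbb ES)$ and replace the summands, one at a time, by Gaussian vectors. The summands grow geometrically, so the ones already replaced smooth the next one. By the third moment condition, the total replacement error is negligible. The noise is therefore close in law to its own negative, and two copies can be coupled so that they almost cancel. ∎

The two samples depend on each other, but each of them consists of independent terms. Concentration inequalities therefore remain available, and this allows us to pass to the uniform norm.

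**Theorem 3.2.** *Let $n,k\in\mathbb N$ and $0<\gamma<\frac34\min\{k/(2n),2\}$. Then there exists $C=C(n,k,\gamma)$ such that*
$$E^{\operatorname{modReLU}}_{n,k}(m)\le C\,m^{-k/(2n)}(\ln m)^{-\gamma}\qquad\text{for all }m\ge2 .$$

*Sketch of proof.* Frequencies below roughly $m^{1/d}$ are handled by (2.2). The part of $f$ at a higher frequency $R$ is an integral of smooth rings of thickness $1/R$, composed with maps $z\mapsto\omega^Tz$. Rings of different radii overlap little, which gives (3.1). So about $R^d/\ln R$ rings suffice.

Each ring is then replaced by $O(q)$ modReLU neurons. Outside a small set, this causes a relative error of about $q^{-2}\sqrt{\ln R}$. On that set the error is corrected by plain samples. Taking $q\approx(\ln R)^{1/4}$ in the highest band, we reach frequencies with $R^d\approx m(\ln m)^{3/4}$. ∎

By [9, Theorem 4.1], the weights in Theorem 3.2 cannot be selected continuously once $m$ is large.

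## 4 Optimality of the derived approximation rates

We now show that the improvement does not occur for the cardioid or the real ReLU, and that it is at most logarithmic for the modReLU. The proofs are given in Appendix C. Both lower bounds hold already for real-valued targets and for the error in $L^2$.

**Theorem 4.1.** *Let $n,k\in\mathbb N$. Then there exists $c=c(n,k)>0$ such that, for all $m\in\mathbb N$,*
$$E^{\operatorname{card}}_{n,k}(m)\ge c\,m^{-k/(2n)}\qquad\text{and}\qquad E^{\mathrm{ReLU}}_{n,k}(m)\ge c\,m^{-k/(2n)} .$$
*In particular, $E^{\operatorname{card}}_{n,k}(m)\asymp m^{-k/(2n)}$.*

**Theorem 4.2.** *Let $n,k\in\mathbb N$. Then there exists $c=c(n,k)>0$ such that*
$$E^{\operatorname{modReLU}}_{n,k}(m)\ge c\,(m\ln m)^{-k/(2n)}\qquad\text{for all }m\ge2 .$$

*Sketch of proof.* We project onto polynomials of degree $R$. The moments of a cardioid neuron are elliptic integrals, and a recurrence reduces them to two such integrals, which can be absorbed into the outer weights. What remains is polynomial of degree $O(R)$ in exactly $d$ parameters.

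Since the neurons can be permuted, the projected networks lie on a variety whose degree is at most a fixed power of $(CR)^{dm}/m!$. For $R^d\asymp m$ this is $e^{O(m)}$, which is too small to approximate all sums of bumps with arbitrary signs. The ReLU is similar. The modReLU needs more than $d$ parameters, and this costs the logarithm. ∎

Theorems 3.2 and 4.1 immediately give the following separation.

**Corollary 4.3.** *Let $n,k,K\in\mathbb N$ and $\phi\in\{\operatorname{card},\mathrm{ReLU}\}$. Then*
$$E^{\operatorname{modReLU}}_{n,k}(m)\big/E^{\phi}_{n,k}(Km)\to0\qquad(m\to\infty).$$
*If $k\le4n$ and $\delta<3/4$, a worst-case error $\varepsilon\to0$ is reached with $O(\varepsilon^{-2n/k}\ln^{-\delta}(1/\varepsilon))$ modReLU neurons, whereas $\Omega(\varepsilon^{-2n/k})$ cardioid or ReLU neurons are necessary.*

Since $K$ is arbitrary, the separation persists if one counts real parameters instead of neurons.

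## 5 Limitations

We do not determine the exact order for the modReLU. For $k\le4n$, the best exponent of the logarithm lies between $\frac34\cdot\frac k{2n}$ and $\frac k{2n}$, and for larger $k$ the gap is wider. The loss arises when smooth rings are replaced by piecewise linear ones.

Theorem 3.2 is an asymptotic existence result. It provides neither a training algorithm nor a bound on the weights, and we do not track the dependence of the constants on $n$. The comparison with real-valued networks concerns the ReLU and one hidden layer. The logarithmic gap for the sigmoid in [9, Theorem 4.3] is not closed here.

## 6 Conclusion

Under continuous weight selection, the modReLU and the cardioid have the same approximation rate on $C^k$. Without this restriction they do not. The cardioid stays at $m^{-k/(2n)}$, while the modReLU gains a power of the logarithm and thereby also outperforms shallow real-valued ReLU networks. The advantage comes from the curved kink of the modReLU, a feature that arguments based on local smoothness do not use.

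## References

[1] M. Arjovsky, A. Shah, Y. Bengio. Unitary evolution recurrent neural networks. *ICML*, 2016.

[2] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18, 2017.

[3] E. J. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6, 1999.

[4] A. Caragea, D. G. Lee, J. Maly, G. Pfander, F. Voigtlaender. Quantitative approximation results for complex-valued neural networks. *SIAM J. Math. Data Sci.* 4, 2022.

[5] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[6] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[7] Z. Fu, Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

[8] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

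[9] P. Geuchen, F. Voigtlaender. Optimal approximation using complex-valued neural networks. *NeurIPS*, 2023.

[10] M. Gromov. On the entropy of holomorphic maps. *Enseign. Math.* 49, 2003.

[11] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

[12] Y. P. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

[13] V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.

[14] V. Maiorov, R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.* 13, 2000.

[15] V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.

[16] T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

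[17] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8, 1996.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[19] Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* 157, 2022.

[20] R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* 60, 2014.

[21] P. Virtue, S. X. Yu, M. Lustig. Better than real: complex-valued neural nets for MRI fingerprinting. *ICIP*, 2017.

[22] T. Wolff. A Kakeya-type problem for circles. *Amer. J. Math.* 119, 1997.

[23] D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.

[24] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170, 2018.

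## A Postponed proofs for the sampling theorem

### A.1 Replacing one summand

**Lemma A.1.** *Let $X$ be a centered random vector in $\mathbb R^N$ with $\|X\|^2\le\rho$, and let $X'$ be an independent copy. Suppose that $\mathbb E\langle X,X'\rangle^r\le\delta^2$ for $r=3,4$, where $0\le\delta\le\frac12$. Let $Y$ be a centered Gaussian vector with the same covariance as $X$, and let $G$ be a standard Gaussian vector independent of both. Then every $1$-Lipschitz function $F$ satisfies*
$$|\mathbb EF(G+X)-\mathbb EF(G+Y)|\le2e^{\rho/2}\delta .$$

*Proof.* All $L^2$-norms in this proof refer to the law of $G$. For $Z\in\{X,Y\}$, the density of $G+Z$ with respect to this law is $p_Z(x)=\mathbb E\,e^{\langle Z,x\rangle-\|Z\|^2/2}$. By Tonelli's theorem, $\|p_Z\|_2^2=\mathbb Ee^{\langle Z,Z'\rangle}$.

The Hermite polynomials satisfy $\|H_\alpha\|_2^2=\alpha!$ and $\mathbb EH_\alpha(G+Z)=\mathbb EZ^\alpha$. Hence the Hermite component of $p_Z$ of degree $r$ has squared norm
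$$\sum_{|\alpha|=r}\frac{(\mathbb EZ^\alpha)^2}{\alpha!}=\frac{\mathbb E\langle Z,Z'\rangle^r}{r!}.$$
The components of $p_X$ and $p_Y$ of degree at most $2$ coincide. The remaining part of $p_X$ has squared norm at most
$$\delta^2\Big(\frac16+\sum_{r\ge4}\frac{\rho^{r-4}}{r!}\Big)\le e^\rho\delta^2 .$$

Let $\Sigma$ be the common covariance and $x:=\operatorname{tr}\Sigma^2=\mathbb E\langle X,X'\rangle^2\le\delta$. Then
$$\|p_Y\|_2^2=\det(I-\Sigma^2)^{-1/2}\le(1-x)^{-1/2}\le1+\frac x2+x^2 .$$
The degrees up to $2$ contribute $1+x/2$, so the remaining part of $p_Y$ has norm at most $\delta$. Thus $\|p_X-p_Y\|_2\le2e^{\rho/2}\delta$.

Finally, $p_X-p_Y$ has mean zero, and $\operatorname{Var}F(G)\le1$ by the Gaussian Poincaré inequality. The claim follows from the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Theorem 3.1

We may assume $c\ge0$, by moving the phase of $c(\theta)$ into $\psi_\theta$ and, at the end, into the coefficients. We regard $\mathcal H$ as a real Hilbert space. Taking real parts of inner products preserves (3.1).

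**Step 1: The sample.** Put $u_\theta:=\Pi\psi_\theta$, and consider the operator $K:=\int u_\theta\otimes u_\theta\,d\mu$ on the range of $\Pi$. With $L:=\ln N$ we have $\|K\|\le L/N$. Define
$$M_0:=\Big\lceil\frac{72N}{\eta L}\Big\rceil,\qquad\sigma:=\frac{L^{-B-1}}N,\qquad J:=\lceil(2B+4)\log_2L\rceil,$$
and, for $0\le j\le J$,
$$t_j:=\frac{2^{j-J}}{M_0},\qquad \Sigma_j:=\sigma^2I+t_jK,\qquad v_j(\theta):=t_j\langle u_\theta,\Sigma_j^{-1}u_\theta\rangle .$$
Then
$$\|\Sigma_0\|\le2\sigma^2,\qquad\|\Sigma_j\|^{1/2}\le\frac{2L}N,\qquad\int v_j\,d\mu=\operatorname{tr}(t_jK\Sigma_j^{-1})\le N. \tag{A.1}$$
We can therefore choose probability densities $w_j\ge\frac13(1+c^2+v_j/N)$.

The sample consists of $J+1$ rounds. In round $j$ we draw $M_0$ independent points $\theta$ from $w_j\mu$ and attach the coefficients
$$a:=\pm\sqrt{\frac{t_j}{M_0w_j(\theta)}}\quad(j<J),\qquad a:=\frac{c(\theta)}{M_0w_J(\theta)}\quad(j=J),$$
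with independent uniform signs. In every round,
$$a^2\le\frac{3t_j}{M_0w_j(\theta)}\le\frac9{M_0^2}. \tag{A.2}$$
Only the last round contributes to the mean, and $3\sum_jt_j\le6/M_0\le L/N$. So this is an $(N/L)$-sample of $c$. Its size $M=(J+1)M_0$ satisfies the claimed bound, and $M\le N$ for large $N$. For $j<J$, the vectors $au_\theta$ of round $j$ have total covariance $t_jK=\Sigma_{j+1}-\Sigma_j$.

**Step 2: One summand.** Fix a pair $(a,\theta)$ of round $j$, and let $X:=\Sigma_j^{-1/2}(au_\theta-\mathbb E[au_\theta])$. By (A.2),
$$\|\Sigma_j^{-1/2}au_\theta\|^2=\frac{a^2v_j(\theta)}{t_j}\le\frac{9N}{M_0}.$$
Hence $\|X\|^2\le36N/M_0\le\eta L/2$.

Next, write $X=T(Z-\mathbb EZ)$ with $Z:=a\psi_\theta/\sigma$ and the contraction $T:=\sigma\Sigma_j^{-1/2}\Pi$. Tensor powers of $T$ are contractions too. Thus, for $r=3,4$,
$$\mathbb E\langle X,X'\rangle^r=\|\mathbb EX^{\otimes r}\|^2\le\mathbb E\langle Z-\mathbb EZ,Z'-\mathbb EZ'\rangle^r\le4^r\,\mathbb E|\langle Z,Z'\rangle|^r,$$
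where the last step uses Jensen's inequality for conditional expectations. By (A.2), $\mathbb E[|a|^rF(\theta)]\le(3/M_0)^r\int F\,d\mu$ for all $F\ge0$. Together with (3.1), this gives
$$\mathbb E|\langle Z,Z'\rangle|^r\le\Big(\frac3{\sigma M_0}\Big)^{2r}N^{-1-\eta}.$$
Since $1/(\sigma M_0)\le L^{B+2}$, Lemma A.1 applies for large $N$ with $e^{\rho/2}=N^{\eta/4}$ and $\delta=CL^{4B+8}N^{-(1+\eta)/2}$.

**Step 3: All summands.** Let $G_0$ be an independent centered Gaussian vector with covariance $\Sigma_0$, and put $W:=G_0+\Pi(S-\mathbb ES)$. We replace the centered summands of $W$, in the order of the rounds, by independent Gaussian vectors with the same covariances.

When a summand of round $j$ is replaced, $G_0$ and the earlier rounds add up to a Gaussian vector with covariance $\Sigma_j$. Condition on all other summands of rounds $j,\dots,J$. By Lemma A.1 and (A.1), the expectation of any $1$-Lipschitz function changes by at most $(2L/N)\cdot2N^{\eta/4}\delta$.

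After $M\le N$ replacements we obtain a centered Gaussian vector. By Kantorovich duality, its $1$-Wasserstein distance from $W$ is at most
$$4LN^{\eta/4}\delta\le N^{-1/2-\eta/8}$$
for large $N$.

**Step 4: Coupling.** A centered Gaussian law is symmetric. Hence the laws of $W$ and $-W$ have distance at most $2N^{-1/2-\eta/8}$, and there are two copies $W,W'$ with $\mathbb E\|W+W'\|\le2N^{-1/2-\eta/8}$. Using regular conditional distributions, we extend them to two copies of the whole family $(G_0,(a_i,\theta_i)_i)$. Then
$$\mathbb E\Big\|\Pi\Big(\frac{S+S'}2-\mathbb ES\Big)\Big\|\le N^{-1/2-\eta/8}+\mathbb E\|G_0\|\le N^{-1/2-\eta/8}+\sqrt{2N}\,\sigma .$$
For large $N$, this is at most $N^{-1/2}L^{-B}$. ∎

## B Postponed proofs for the approximation of $C^k$-functions

### B.1 Rings

Let $U:=[-2,2]^d$, $R\ge2$ and $q\in\mathbb N_{\ge2}$. The constants in Appendices B.1 and B.2 do not depend on $R$ or $q$.

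Fix an even, non-negative, non-zero function $H\in C_c^\infty(-\frac12,\frac12)$. Let $\Lambda(x):=q(1-q|x|)_+$ and
$$h:=(H*\Lambda)^{(d)},\qquad h_s(x):=\frac1q\sum_{j\in\mathbb Z}H^{(d)}\Big(\frac{j+s}q\Big)\Lambda\Big(x-\frac{j+s}q\Big)\quad(0\le s\le1).$$
The function $h$ is even, and each of its derivatives is bounded uniformly in $q$. The function $h_s$ is a piecewise linear interpolant of $H^{(d)}$ with at most $2q$ knots. Both are supported in $[-1,1]$. Since $\|h_s-H^{(d)}\|_\infty\le Cq^{-2}$, we have
$$\int_0^1h_s\,ds=h,\qquad\|h_s-h\|_\infty\le Cq^{-2}. \tag{B.1}$$

Let $\mathbb S$ be the unit sphere of $\mathbb C^n$ with its normalized measure, and put $A:=2\sqrt d+3$. Let $\mu$ be the uniform distribution on
$$\Theta:=\mathbb S\times\{\beta\in\mathbb C:|\beta|\le A\}\times[1,2]\times[0,1].$$
For $\theta=(\omega,\beta,r,s)$ and $v=\omega^Tz-\beta$, define
$$\psi_\theta(z):=\sqrt R\,h\big(R(|v|-r)\big)\frac v{|v|},\qquad\tilde\psi_\theta(z):=\sqrt R\,h_s\big(R(|v|-r)\big)\frac v{|v|}.$$
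The function $h_s$ is a linear combination of at most $2q$ functions $(x-x_j)_+$ with $|x_j|\le1$. Hence $\tilde\psi_\theta\in\mathcal N^{\operatorname{modReLU}}_{2q}$ by (2.1).

Both $\psi_\theta$ and $\tilde\psi_\theta$ are bounded by $C\sqrt R$ and are $CR^{3/2}$-Lipschitz. They vanish unless $\big||v|-r\big|\le1/R$. For fixed $z$, this condition has $\mu$-probability at most $2/R$. For fixed $\theta$, it defines a subset of $U$ of volume at most $C/R$. In particular,
$$\|\partial^\alpha\psi_\theta\|_{L^2(U)}\le C_\alpha R^{|\alpha|}. \tag{B.2}$$
We scale $H$ by a constant depending only on $n$, so that $\|\psi_\theta\|_{L^2(U)}\le1$. Inner products below are taken in $L^2(U)$.

**Lemma B.1.** *There is a power of two $R_0=R_0(n)$ such that the following holds for $R\ge R_0$.*

1. *For every $r\in[1,2]$ and $g\in L^2(U)$, we have $\iint|\langle g,\psi_\theta\rangle|^2d\beta\,d\omega\le CR^{-d}\|g\|^2$.*
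2. *Let $f$ be a Schwartz function whose Fourier transform is supported in $\{R/4\le|\xi|\le R\}$. Then there are $0\le\alpha\le CR^{d/2}\|f\|_{L^2(\mathbb R^d)}$ and $c$ with $\|c\|_{L^2(\mu)}\le1$ such that*
$$f=\alpha\int c(\theta)\psi_\theta\,d\mu=\alpha\int c(\theta)\tilde\psi_\theta\,d\mu\qquad\text{on }U.$$

*Proof.* Write $\psi_\theta(z)=\rho_r(\omega^Tz-\beta)$. Let $j(x):=xJ_1(x)$, where $J_1$ is the Bessel function. In polar coordinates, the Fourier transform of $\rho_r$ on $\mathbb C$ satisfies
$$|\hat\rho_r(\zeta)|=\frac{2\pi}R\,\big|b_r(|\zeta|/R)\big|,\qquad b_r(t):=\frac1{t\sqrt R}\int h(x)\,j\big(t(Rr+x)\big)\,dx .$$

The relations $2J_\nu'=J_{\nu-1}-J_{\nu+1}$ and $|J_\nu(x)|\le C_\nu(1+x)^{-1/2}$ give $|j^{(l)}(x)|\le C_l(1+x)^{1/2}$. For $t\ge1$ this yields $|b_r(t)|\le C$. For $t\le1$, integrating by parts $d$ times yields $|b_r(t)|\le Ct^{d-1}$. Hence
$$b_r(t)^2\le Ct^{d-2}\qquad(t>0). \tag{B.3}$$

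Now let $\frac14\le t\le1$. Since $j(x)=\sqrt{2x/\pi}\cos(x-\frac{3\pi}4)+O(x^{-1/2})$ and $h$ is even,
$$b_r(t)=\sqrt{\frac{2r}{\pi t}}\;\hat h(t)\cos\Big(tRr-\frac{3\pi}4\Big)+O(1/R).$$
The function $H*\Lambda$ is even, non-negative and supported in $[-1,1]$, so $|\hat h(t)|\ge4^{-d}\cos(1)\int H$. For large $R$ it follows that
$$\int_1^2b_r(t)^2dr\ge\frac1C\qquad(\tfrac14\le t\le1). \tag{B.4}$$

The map $(\zeta,\omega)\mapsto\xi=\zeta\bar\omega$ sends $d\zeta\,d\omega$ to a constant multiple of $|\xi|^{2-d}d\xi$. Plancherel's theorem in $\beta$ therefore gives
$$\int_{\mathbb S}\int_{\mathbb C}\rho_r(\omega^Tz-\beta)\,\overline{\rho_r(\omega^Tz'-\beta)}\,d\beta\,d\omega=\frac1{(2\pi)^d}\int_{\mathbb R^d}\lambda_r(\xi)e^{i\xi\cdot(z-z')}d\xi, \tag{B.5}$$
where $\lambda_r(\xi)=C_nR^{-d}t^{2-d}b_r(t)^2$ with $t=|\xi|/R$. By (B.3) we have $\lambda_r\le CR^{-d}$, which proves part 1.

By (B.4), the function $\lambda:=\int_1^2\lambda_r\,dr$ is at least $R^{-d}/C$ on the support of $\hat f$. It is also smooth away from the origin. Define a Schwartz function $g$ by $\hat g=\hat f/\lambda$, and put
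$$c_0(\theta):=\pi A^2\int_{\mathbb R^d}g\,\overline{\psi_\theta}.$$
For $z\in U$, only $|\beta|\le A$ contributes to (B.5). Hence $\int c_0(\theta)\psi_\theta(z)\,d\mu=f(z)$. Again by (B.5),
$$\int|c_0|^2d\mu\le C\int\lambda|\hat g|^2\le CR^d\|f\|_{L^2}^2 .$$
Since $c_0$ does not depend on $s$, (B.1) allows us to replace $\psi_\theta$ by $\tilde\psi_\theta$. Normalizing $c_0$ proves part 2. ∎

The next lemma expresses the redundancy that comes from the free radius.

**Lemma B.2.** *For sufficiently large $R$, we have $\iint|\langle\psi_\theta,\psi_{\theta'}\rangle|^3d\mu\,d\mu\le CR^{-d-1/3}$.*

*Proof.* We first show that
$$|\langle\psi_\theta,\psi_{\theta'}\rangle|\le CR^{-1/3}\qquad\text{if }r'-r\ge R^{-1/3}. \tag{B.6}$$
There is a vector $e\in\mathbb C^n$ with $|e|\le2$ and $\omega^Te=1$ such that $a:=\omega'^Te$ satisfies $\frac12\le|a|\le1$. If $|\omega'^T\bar\omega|\ge\frac12$, take $e=\bar\omega$. Otherwise the Gram matrix of $\omega,\omega'$ has eigenvalues at least $\frac12$, and we take the shortest solution of $\omega^Te=\omega'^Te=1$.

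Write $z=y+(v+\beta)e$ with $\omega^Ty=0$. This change of variables has Jacobian $1$, and $|y|\le C$ for $z\in U$. Moreover, $\omega'^Tz-\beta'=av+a_0$, where $a_0=a_0(y)$ does not depend on $v$. On the intersection of the two supports,
$$\big||v|-r\big|\le1/R,\qquad\big||av+a_0|-r'\big|\le1/R .$$
This forces $|a_0|\ge r'-r-2/R\ge\frac12R^{-1/3}$.

For fixed $y$ and $|v|$, the quantity
$$|av+a_0|^2=|av|^2+|a_0|^2+2|a||v||a_0|\cos(\arg v-\mathrm{const})$$
must lie in an interval of length at most $8/R$. So the cosine lies in an interval of length $CR^{-2/3}$, and $\arg v$ lies in a set of measure at most $CR^{-1/3}$. The intersection of the supports with $U$ thus has volume at most $CR^{-4/3}$. This proves (B.6).

For fixed $r$ and $r'$, the mean of $|\langle\psi_\theta,\psi_{\theta'}\rangle|^2$ over the other variables is at most $CR^{-d}$ by Lemma B.1. We bound the third factor by (B.6) and symmetry if $|r-r'|\ge R^{-1/3}$, and by $1$ otherwise. The second case has probability at most $2R^{-1/3}$. ∎

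### B.2 Concentration

**Lemma B.3.** *Let $m$ be sufficiently large, $2\le R\le m^{2/3}$ and $m^{3/4}\le Q\le m^2$. Consider a $Q$-sample of $c$ of size at most $m$, and write $\mathcal E[F]:=\sum_ia_iF_{\theta_i}-\int c(\theta)F_\theta\,d\mu$.*

1. *For $z\in U$ and $\nu\ge2$, we have $\big(\mathbb E|\mathcal E[\tilde\psi-\psi](z)|^\nu\big)^{1/\nu}\le C_\nu q^{-2}Q^{-1/2}$.*
2. *With probability at least $1-1/m$, the function $D:=\mathcal E[\tilde\psi]$ satisfies, for all $z,z'\in U$,*
$$|D(z)|\le C\sqrt{\frac{\ln m}Q},\qquad|D(z)-D(z')|\le C\sqrt{\frac{\ln m}Q}\,\Big(R|z-z'|+\frac1m\Big).$$

*Proof.* Suppose that a scalar function $F$ on $\Theta$ satisfies $|F|\le a\sqrt R$ and vanishes outside a set of measure $4/R$. By (2.3) and Bernstein's inequality, applied to the real and imaginary parts,
$$\mathbb P\Big(|\mathcal E[F]|>\frac{Ca}{\sqrt Q}\big(\sqrt x+x\sqrt{R/Q}\big)\Big)\le4e^{-x}\qquad(x>0). \tag{B.7}$$
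For $F_\theta=\tilde\psi_\theta(z)-\psi_\theta(z)$ we can take $a=Cq^{-2}$. Since $R\le Q$, integrating the tail bound gives part 1.

For part 2, take an $m^{-4}$-net of $U$ with at most $Cm^{4d}$ points. For net points $z,z'$, apply (B.7) to $\tilde\psi_\theta(z)$ with $a=C$, and to $\tilde\psi_\theta(z)-\tilde\psi_\theta(z')$ with $a=CR|z-z'|$. Choose $x=C\ln m\le Q/R$ and take a union bound. The function $D$ is always $Cm^2$-Lipschitz. Passing to arbitrary points therefore adds at most $Cm^{-2}\le CQ^{-1/2}/m$. ∎

### B.3 Proof of Theorem 3.2

Constants may depend on $n,k,\gamma$. It suffices to consider large $m$, since the zero network handles the remaining values. Put
$$\ell:=\ln m,\quad\kappa:=\frac kd,\quad\gamma_0:=\frac34\min\{\kappa,2\},\quad\varepsilon:=\min\Big\{\frac1{10},\frac{\gamma_0-\gamma}{6+\kappa}\Big\},\quad\tau:=m^{-\kappa}\ell^{-\gamma}.$$
Given $\|f\|_{C^k(\Omega_n)}\le1$, we construct a network with error at most $C\tau$.

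**Step 1: Frequency decomposition.** Extend $f$ to a function on $\mathbb R^d$ that is supported in $U$ and has $C^k$-norm at most $C$. Fix a smooth function $\chi$ that equals $1$ for $|\xi|\le\frac12$ and $0$ for $|\xi|\ge1$. For powers of two $R$, let $P_R$ be the Fourier multiplier with symbol $\chi(\xi/R)$, and let $\Delta_R:=P_R-P_{R/2}$. We use the standard bounds
$$\|f-P_Rf\|_\infty+\|\Delta_Rf\|_{L^2}\le CR^{-k},\qquad\|P_Rf\|_{C^K}\le C_KR^{K-k}\quad(K\ge k).$$

Let $R_-$ and $R_+$ be the largest powers of two with $R_-^d\le m\ell^{-\varepsilon}$ and $R_+^d\le m\ell^{3/4}$. Then $\|f-P_{R_+}f\|_\infty\le C\tau$. Apply (2.2) with smoothness $K$ and $\lfloor m/2\rfloor$ neurons to $P_{R_-}f$. For a sufficiently large constant $K$, the error is at most
$$Cm^{-K/d}R_-^{K-k}\le Cm^{-\kappa}\ell^{-\varepsilon(K-k)/d}\le C\tau .$$

It remains to approximate $\sum_{R_-<R\le R_+}\Delta_Rf$ with $o(m)$ neurons. The sum has at most $C\ln\ell$ terms. Since $\gamma+\varepsilon\kappa\le2$,
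$$\sum_{R_-<R\le R_+}R^{-k}\le Cm^{-\kappa}\ell^{\varepsilon\kappa}\le C\tau\ell^2 . \tag{B.8}$$

**Step 2: One band.** Fix $R_-<R\le R_+$. Put
$$g:=R^d/m\in(\ell^{-\varepsilon},\ell^{3/4}],\qquad q:=\lfloor\ell^{1-2\varepsilon}/g\rfloor\ge2 .$$
Lemma B.1 represents $\Delta_Rf$ with a function $c$ and a factor $\alpha\le CR^{d/2-k}$.

Let $B:=2d+4$, and fix an integer $J\ge(B+1)d/\varepsilon$. Divide $U$ into $\lceil R\ell^{\varepsilon/d}\rceil^d$ equal cubes. Let $\Pi$ be the orthogonal projection in $L^2(U)$ onto the piecewise polynomials of degree less than $J$. Its range has real dimension $N\asymp R^d\ell^\varepsilon$. By (B.2) and the Bramble–Hilbert lemma,
$$\|(I-\Pi)\psi_\theta\|\le C\ell^{-B-1}. \tag{B.9}$$

Lemmas B.1 and B.2 show that (3.1) holds with $\eta=1/(4d)$. Theorem 3.1 provides two $Q$-samples with $Q=N/\ln N$, and we note that
$$\alpha N^{-1/2}\le CR^{-k},\qquad\alpha Q^{-1/2}\le CR^{-k}\ell^{1/2}. \tag{B.10}$$
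Both samples have size at most $CN\ln\ell/\ell\le m$, so Lemma B.3 applies to each of them. Define
$$F_R:=\frac\alpha2\sum_i\big(a_i\psi_{\theta_i}+a_i'\psi_{\theta_i'}\big),\qquad\tilde F_R:=\frac\alpha2\sum_i\big(a_i\tilde\psi_{\theta_i}+a_i'\tilde\psi_{\theta_i'}\big).$$
The network $\tilde F_R$ has at most $CqN\ln\ell/\ell\le Cm\ell^{-\varepsilon}\ln\ell$ neurons. All bands together therefore use $o(m)$ neurons.

Theorem 3.1 controls $\Pi(\Delta_Rf-F_R)$. By independence within each sample, (2.3) and (B.9), the complementary part has expected norm at most $C\alpha Q^{-1/2}\ell^{-B-1}$. Hence
$$\mathbb E\|\Delta_Rf-F_R\|_{L^2(U)}\le CR^{-k}\ell^{-B}. \tag{B.11}$$
Since $F_R$ and $\tilde F_R$ have the same mean, Lemma B.3 and (B.10) give, for $z\in U$,
$$\big(\mathbb E|F_R(z)-\tilde F_R(z)|^\nu\big)^{1/\nu}\le C_\nu R^{-k}\ell^{1/2}q^{-2}\le C_\nu m^{-\kappa}g^{2-\kappa}\ell^{-3/2+4\varepsilon}\le C_\nu\tau\ell^{-2\varepsilon}. \tag{B.12}$$
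In the last step we used the choice of $\varepsilon$ and the bound $g^{2-\kappa}\le\ell^{3/2-\gamma_0+\varepsilon\kappa}$, which holds both for $\kappa\le2$ and for $\kappa>2$.

**Step 3: The residual.** Summing over $R_-<R\le R_+$, let
$$e:=\sum_R(\Delta_Rf-\tilde F_R),\qquad\Gamma:=\sum_R(F_R-\tilde F_R).$$
By (B.12) and Minkowski's inequality, $(\mathbb E|\Gamma(z)|^\nu)^{1/\nu}\le C_\nu\tau\ell^{-\varepsilon}$. Thus
$$\mathbb E\,(|\Gamma(z)|-\tau)_+^2\le\tau^{2-\nu}\,\mathbb E|\Gamma(z)|^\nu\le C_\nu\tau^2\ell^{-\varepsilon\nu}.$$
Take $\nu=(4d+4)/\varepsilon$. We have $(|e|-\tau)_+\le|e-\Gamma|+(|\Gamma|-\tau)_+$, so (B.8) and (B.11) yield
$$\mathbb E\|(|e|-\tau)_+\|_{L^2(U)}\le C\tau\ell^{-2d-2}.$$

Now combine Markov's inequality with part 2 of Lemma B.3, applied to all of the at most $C\ln\ell$ samples. In view of (B.8) and (B.10), there is a realization such that, for all $z,z'\in U$,
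$$\|(|e|-\tau)_+\|_{L^2(U)}\le C\tau\ell^{-2d-2},\qquad|e(z)|\le C\tau\ell^3,\qquad|e(z)-e(z')|\le C\tau\ell^3\Big(R_+|z-z'|+\frac1m\Big). \tag{B.13}$$
We fix this realization. It remains to approximate $e$.

**Step 4: Removing the large values.** Let $\chi_0$ be a fixed smooth cutoff that equals $1$ on $\Omega_n$ and is supported in the interior of $U$. Put
$$w:=\chi_0\cdot(|e|-\tau)_+\frac e{|e|}.$$
Then $|e-w|\le\tau$ on $\Omega_n$, and $\|w\|_{L^2}\le C\tau\ell^{-2d-2}$.

Let $R_*$ be the smallest power of two with $R_*\ge m^{1/d}\ell^4$. The map $x\mapsto(|x|-\tau)_+x/|x|$ is $1$-Lipschitz on $\mathbb C$. So (B.13) gives $|w(z)-w(z')|\le C\tau$ whenever $|z-z'|\le1/R_*$. It follows that $|w(z)-w(z')|\le C\tau(1+R_*|z-z'|)$ for all $z,z'$. Since $P_{R_*}$ is convolution with a rescaled Schwartz function of integral $1$, we obtain $\|w-P_{R_*}w\|_\infty\le C\tau$. Also, $\|P_{R_0}w\|_\infty\le C\|w\|_{L^2}\le C\tau$.

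For each $R_0<R\le R_*$, represent $\Delta_Rw$ by Lemma B.1 with $q=2$, and take a plain sample with $Q=\lceil m/\ell^2\rceil$. By Lemma B.3, suitable realizations give networks whose uniform errors add up to at most
$$C\sum_{R\le R_*}R^{d/2}\|w\|_{L^2}\sqrt{\ell/Q}\le C\,m^{1/2}\ell^{2d}\cdot\tau\ell^{-2d-2}\cdot\ell^{3/2}m^{-1/2}\le C\tau .$$
These networks have at most $C\ell Q=o(m)$ neurons in total.

The sum of the networks from Steps 1, 2 and 4 has at most $m$ neurons and approximates $f$ on $\Omega_n$ up to $C\tau$. ∎

## C Postponed proofs for the optimality results

Let $\mathbb B\subseteq\Omega_n$ be the Euclidean unit ball. For $R\in\mathbb N$, let $\mathcal P_R\subseteq L^2(\mathbb B)$ be the space of complex-valued polynomials of degree at most $R$ in the $d$ real coordinates. Let $\Pi_R$ be the orthogonal projection onto $\mathcal P_R$.

**Definition C.1.** A set $\mathcal D\subseteq L^2(\mathbb B)$ has *$p$ moment parameters* if there is $A\in\mathbb N$ with the following property. For every $R$ there are polynomial maps $V_1,\dots,V_A:\mathbb C^p\to\mathcal P_R$ of degree at most $AR$ such that $\Pi_R\mathcal D$ lies in the closure of
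$$\bigcup_{\theta\in\mathbb C^p}\operatorname{span}_{\mathbb C}\{V_1(\theta),\dots,V_A(\theta)\}.$$

### C.1 A counting argument

We use the following standard facts about irreducible complex affine varieties $Z$. See [11] for the first two and [5] for the third.

1. The degree is multiplicative under products. Passing to the closure of a linear image increases neither the dimension nor the degree.
2. A finite intersection of $Z$ with an affine subspace has at most $\deg Z$ points. A generic affine subspace of complementary dimension meets $Z$ in exactly $\deg Z$ points, all lying in any prescribed dense Zariski-open subset.
3. Let $e=\dim Z$. The $2e$-dimensional volume of $Z$ inside a ball of radius $r$ is at most $\deg Z\cdot\pi^er^{2e}/e!$. If the center lies on $Z$, the volume is at least $\pi^er^{2e}/e!$ (Lelong's inequality).

By the third fact, a $\delta$-separated subset of $Z$ inside a ball of radius $r$ has cardinality at most
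$$\deg Z\cdot(1+2r/\delta)^{2\dim Z}. \tag{C.1}$$

**Lemma C.2.** *Let $p,m,t,D\in\mathbb N$ with $t^p\ge m$ and $D\ge2pt$. For $\theta\in\mathbb C^p$, let $\nu(\theta):=(\theta^\alpha)_{|\alpha|\le D}$. Then the Zariski closure $Y$ of the set of all sums $\sum_{j=1}^ma_j\nu(\theta_j)$ is irreducible, and*
$$\dim Y=m(p+1),\qquad\deg Y\le D^{pm}/m! .$$

*Proof.* The closure $X$ of $\{a\nu(\theta)\}$ is the cone over a Veronese variety. It is irreducible of dimension $p+1$ and degree $D^p$. The variety $Y$ is the closure of the image of $X^m$ under the summation map, so it is irreducible.

Choose $m$ distinct points $\theta_j\in\{1,\dots,t\}^p$. By tensor product Hermite interpolation, polynomials of degree at most $D$ can take arbitrary values and gradients at these points. Thus the vectors $\nu(\theta_j)$ and $\partial_i\nu(\theta_j)$ are linearly independent. They are the columns of the differential of $(a_j,\theta_j)_j\mapsto\sum_j a_j\nu(\theta_j)$ at $a_j=1$. Hence $\dim Y=m(p+1)=\dim X^m$.

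Consequently, over a dense open subset of $Y$, the fibers of the summation map are finite and non-empty, and they avoid the lower-dimensional set where two components agree. Each such fiber is invariant under permutations, so it has at least $m!$ points. The preimage of a generic affine subspace of codimension $\dim Y$ therefore meets $X^m$ in a finite set with at least $m!\deg Y$ points. This number is at most $\deg X^m=D^{pm}$. ∎

**Proposition C.3.** *Let $k\in\mathbb N$, and let $\mathcal D$ have $p\ge d$ moment parameters. Then there is $c>0$ such that the following holds for every $m\ge2$. Some real-valued $f$ with $\|f\|_{C^k(\Omega_n)}\le1$ has $L^2(\mathbb B)$-distance at least*
$$c\,m^{-k/d}\quad\text{if }p=d,\qquad c\,(m\ln m)^{-k/d}\quad\text{if }p>d,$$
*from every linear combination of $m$ elements of $\mathcal D$.*

*Proof.* Let $t\in\mathbb N$ with $t^d\ge m$. Divide a fixed cube inside $\mathbb B$ into $t^d$ equal cubes. In each of them place a rescaled copy of a fixed smooth bump, with height a small constant times $t^{-k}$ and with an arbitrary sign. By the Gilbert–Varshamov bound, there are at least $e^{t^d/8}$ sign vectors that pairwise differ in at least a quarter of their entries. The resulting functions $f_i$ lie in the unit ball of $C^k$ and satisfy
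$$\|f_i\|_{L^2}\le Ct^{-k},\qquad\|f_i\|_{C^1}\le Ct^{1-k},\qquad\|f_i-f_j\|_{L^2}\ge8c_1t^{-k}\quad(i\ne j)$$
for some $c_1>0$. By Jackson's theorem, $\|f_i-\Pi_Rf_i\|_{L^2}\le c_1t^{-k}$ if $R$ is a sufficiently large constant multiple of $t$.

Suppose that every $f_i$ is within $c_1t^{-k}$ of an $m$-term combination $F_i$. Then $\|\Pi_RF_i-f_i\|_{L^2}\le2c_1t^{-k}$. So the points $\Pi_RF_i$ are $4c_1t^{-k}$-separated and have norm at most $Ct^{-k}$.

Let $D:=\max\{AR,2pt\}\le Ct$. Each $V_l$ is a linear image of $\nu$. Hence the points $\Pi_RF_i$ lie in the closure $Z$ of a linear image of $Y^A$. By Lemma C.2,
$$\dim Z\le Am(p+1),\qquad\deg Z\le(eD^p/m)^{Am}.$$
Now (C.1) implies
$$t^d\le C\,m\ln(Ct^p/m),$$
with $C$ independent of $t$ and $m$.

Let $K$ be a sufficiently large constant. If $p=d$, this inequality fails for $t=\lceil(Km)^{1/d}\rceil$. If $p>d$, it fails for $t=\lceil(Km\ln m)^{1/d}\rceil$. For these values of $t$, some $f_i$ therefore has distance at least $c_1t^{-k}$ from all $m$-term combinations. ∎

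### C.2 Proof of Theorems 4.1 and 4.2

Both theorems follow from Proposition C.3 and the next lemma. The case $m=1$ of Theorem 4.1 follows by monotonicity.

**Lemma C.4.** *The ReLU neurons and the cardioid neurons have $d$ moment parameters. The modReLU neurons have $d+17$ moment parameters.*

*Proof.* The coordinates of $\Pi_Rg$ are the moments $\int_{\mathbb B}gP$, where $P$ runs through a real orthonormal basis of $\mathcal P_R$. In this proof, "polynomial" means a polynomial of degree at most $C(n)R$ in the indicated variables and their conjugates.

We make three simplifications. Neurons depend continuously on their weights, so we may ignore a nowhere dense set of weights. We may also ignore affine functions, by including $d+1$ constant maps among the $V_l$. Finally, common denominators may be cleared, since this does not change a span.

*Integration over slices.* Let $\omega\in\mathbb S$, and let $\mathbb D$ be the unit disc. We claim that
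$$\int_{\mathbb B}g(\omega^Tz)P(z)\,dz=\int_{\mathbb D}g(u)P^\sharp(\omega,u)\,du \tag{C.2}$$
with a polynomial $P^\sharp$ that does not depend on $g$. This is clear for $n=1$.

For $n\ge2$, write $z=u\bar\omega+y$, where $\omega^Ty=0$ and $|y|^2\le1-|u|^2$. Expand $P$ into monomials in the real coordinates of $y$. Monomials of odd degree integrate to zero. By rotational invariance, the integral of a monomial $y^\alpha$ of degree $2j$ is a constant, depending only on $n$ and $j$, times
$$(1-|u|^2)^{n-1+j}\;\mathbb E\big[((I-\bar\omega\omega^T)G)^\alpha\big],$$
where $G$ is a standard Gaussian vector in $\mathbb R^d$. This proves (C.2). For a real unit vector $\omega\in\mathbb R^d$, the same argument gives, because $d$ is even,
$$\int_{\mathbb B}g(\omega\cdot x)P(x)\,dx=\int_{-1}^1g(u)P^\flat(\omega,u)\sqrt{1-u^2}\,du \tag{C.3}$$
with a polynomial $P^\flat$.

*The ReLU.* A neuron that is not affine on $\mathbb B$ is a multiple of $(\omega\cdot x-\cos\varphi)_+$ with $|\omega|=1$ and $0<\varphi<\pi$. By (C.3), its moments are
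$$\int_0^\varphi(\cos\vartheta-\cos\varphi)\,P^\flat(\omega,\cos\vartheta)\sin^2\vartheta\,d\vartheta .$$
The moment vector thus has the form $W_1+\varphi W_2$, where $W_1$ and $W_2$ are polynomial in $\omega$ and $e^{\pm i\varphi}$. The $d-1$ stereographic coordinates of $\omega$ and the number $e^{i\varphi}$ give $d$ parameters.

*A recurrence.* Put $v:=u-\beta$, and assume $|\beta|\notin\{0,1\}$. Let $g$ be positively homogeneous of degree $j\ge0$ in $v$ and smooth for $v\ne0$. Then $\operatorname{div}(gv)=(j+2)g$. For a bounded region $\mathcal R$ with piecewise smooth boundary and outer normal $\mathbf n$, this gives
$$(j+2)\int_{\mathcal R}g\,du=\int_{\partial\mathcal R}g\,\operatorname{Re}(\bar v\,\mathbf n)\,ds. \tag{C.4}$$
For an arc $\vartheta_1\le\vartheta\le\vartheta_2$ of the unit circle and $l\in\mathbb Z$, define
$$I_l:=\int_{\vartheta_1}^{\vartheta_2}\frac{e^{il\vartheta}}{|e^{i\vartheta}-\beta|}\,d\vartheta .$$
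Integrating the derivative of $e^{il\vartheta}|e^{i\vartheta}-\beta|$ yields
$$\big(l+\tfrac12\big)\bar\beta I_{l+1}-l(1+|\beta|^2)I_l+\big(l-\tfrac12\big)\beta I_{l-1}=i\Big[e^{il\vartheta}|e^{i\vartheta}-\beta|\Big]_{\vartheta_1}^{\vartheta_2}. \tag{C.5}$$
Since $l\pm\frac12\ne0$, this recurrence can be solved in both directions.

*The cardioid.* Write the neuron as $\operatorname{card}(\lambda v)$ with $v=\omega^Tz-\beta$, $\omega\in\mathbb S$ and $\omega_1\in\mathbb R$. For $n=1$, take $\omega=1$. Up to an affine function, the neuron is a linear combination of $v^2/|v|$ and $v\bar v/|v|$.

Expand $P^\sharp(\omega,v+\beta)$ into monomials in $v,\bar v$, and apply (C.4) with $\mathcal R=\mathbb D$. The moments of these two functions become combinations of the full-circle integrals $I_l$ with $|l|\le CR$, and the coefficients are polynomial in $(\omega,\beta)$.

For the full circle, the right-hand side of (C.5) vanishes. After multiplication by a common power of $|\beta|^2$, each of these $I_l$ is thus a combination of $I_0$ and $I_1$ with coefficients polynomial in $\beta$. Hence each of the two moment vectors lies in the span of two vectors that are polynomial in $(\omega,\beta)$. The admissible $\omega$ form a sphere of dimension $d-2$. Its stereographic coordinates, together with $\operatorname{Re}\beta$ and $\operatorname{Im}\beta$, give $d$ parameters.

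*The modReLU.* By (2.1) and (C.2), the moments are, up to a common factor, the integrals of $(v-rv/|v|)P^\sharp$ over
$$\mathcal R:=\{u\in\mathbb D:|u-\beta|>r\}.$$
We may assume that the two circles are not tangent. Then $\partial\mathcal R$ consists of an arc $u=e^{i\vartheta}$ with $\vartheta_1\le\vartheta\le\vartheta_2$, and an arc $v=re^{i\varphi}$ with $\varphi_1\le\varphi\le\varphi_2$. Either arc may be empty or a full circle.

Apply (C.4) to the homogeneous terms of the integrand. We obtain integrals of trigonometric polynomials over the two arcs, and the integrals $I_l$ over the first arc. In all cases, the right-hand side of (C.5) equals $ir(e^{il\vartheta_2}-e^{il\vartheta_1})$. The moment vector is therefore a fixed polynomial in the $d$ real coordinates of $\omega$ and the $17$ numbers
$$\beta^{\pm1},\ \ \bar\beta^{\pm1},\ \ r,\ \ e^{\pm i\vartheta_1},\ \ e^{\pm i\vartheta_2},\ \ e^{\pm i\varphi_1},\ \ e^{\pm i\varphi_2},\ \ \vartheta_2-\vartheta_1,\ \ \varphi_2-\varphi_1,\ \ I_0,\ \ I_1 .$$
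Treating these as independent parameters completes the proof. ∎
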